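# Deadlines Determine the Regret of Online MDPs with Real-Time Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when predictions revised during an episode allow regret below $\sqrt T$ in an adversarial episodic Markov decision process (MDP). Every tie between optimal policies has a *deadline*, the last layer at which one of them can still be traded for another. For every MDP and every convex set of possible costs and predictions, we prove that the minimax regret has order $\delta\sqrt T$, up to an additive constant. Here $\delta$ is the largest uncertainty left about a tie at its deadline. The regret is therefore bounded exactly when $\delta=0$, however many irreversible decisions are made blindly. One efficient algorithm, told nothing about the costs or the predictions, attains the optimal order in $T$ on every convex model up to a factor $\ln T$. For non-convex models, we characterize the minimax regret up to the logarithm of the number of policies and identify all possible growth rates.

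## 1 Introduction

This paper concerns a learner who traverses a layered MDP $T$ times while an adversary changes the costs. Before each action, the learner receives a fresh prediction of the remaining costs. Anonymous (n.d.) introduced this problem and proposed the DOOMD algorithm. If the prediction received on layer $l$ has error at most $\epsilon^l$, their regret bound is $\sum_l (L-l)\epsilon^l\sqrt T$, up to logarithms. That bound charges the initial error $\epsilon^0$ in full, no matter how good the later predictions become.

A routing example shows that this charge is sometimes necessary and sometimes not. A traveler must cross one of three bridges. Three equally fast roads leave the origin, and each ends at a fork serving a different pair of bridges. The bridge delays are unknown at departure and known exactly at the fork. Although the traveler blindly gives up one bridge every day, the regret can be kept bounded. If the road serving bridges 1 and 3 closes, the minimax regret becomes $\Theta(\sqrt T)$. If bridge 2 is also known to be no slower than the average of the other two, it is bounded again.

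The prediction errors are the same in all three cases, so accuracy alone does not determine what a revision is worth. Which property does? And can a learner benefit from it without being told how far to trust each prediction?

**Contribution.** We answer both questions.

1. We determine the minimax regret of every convex model, up to constants that depend only on the MDP and the set of possible costs (Theorem 5.4). Under the error bounds of Anonymous (n.d.), only one error affects the order of the regret: the error at the earliest deadline (Corollary 5.5).
2. We give an efficient algorithm that needs no knowledge of the model. Its regret is $O(\ln T)$ on every convex model where any algorithm achieves $o(\sqrt T)$, and $O(\sqrt T\ln T)$ on all sequences (Theorem 5.8 and Corollary 5.9).
3. For arbitrary models, we reduce the minimax regret to a quantity involving one episode and two policies (Theorem 5.1). Unrevised predictions give only the rates $0$ and $\sqrt T$. Revised predictions give every regular rate between $1$ and $\sqrt T$ (Theorem 5.2).

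The convex classification extends to bandit feedback and switching comparators, which addresses the two future directions named by Anonymous (n.d.).

**Organization.** Section 2 reviews earlier work and Section 3 defines the model. Section 4 gives the algorithm, Section 5 the regret bounds, and Section 6 examples. Section 7 concludes. All proofs are in Appendix A.

**Notations.** We write $\mathcal U^{l:k}=\mathcal U^l\cup\dots\cup\mathcal U^k$ and $M^{0:l}=(M^0,\dots,M^l)$. The affine hull and relative interior of $\mathcal C$ are $\operatorname{aff}\mathcal C$ and $\operatorname{ri}\mathcal C$.

## 2 Related Works

### 2.1 Online learning in MDPs

Online MDPs originate with Even-Dar et al. (2009), and we use the occupancy-measure formulation of Zimin & Neu (2013). Optimistic methods (Rakhlin & Sridharan, 2013; Zhao et al., 2022; Li et al., 2026) use a prediction formed before the episode. Lookahead within an episode has been studied in stochastic environments (Merlis, 2024; Lu et al., 2026), and progressively refined predictions in robust planning (Chen et al., 2025). To our knowledge, the regret rates attainable with revised predictions against adversarial costs have not been classified.

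### 2.2 Utilization of predictions

Directional hints give logarithmic regret on strongly convex sets, but not on polytopes (Dekel et al., 2017).

The closest result to ours is due to Bhaskara et al. (2023). They obtain constant regret when the learner may ask which of *any* two options is better, and they tolerate some wrong answers. The first version of our routing example is an instance of their model, and the upper bound in Theorem 5.1 borrows their idea of drawing two candidates independently. In an MDP, however, most pairs of policies cannot be kept open together. We identify which comparisons are needed, prove that they are necessary, and learn to exploit them.

Neu & Zhivotovskiy (2020) obtain constant and intermediate rates by allowing abstention, and ask which additional actions have this power. Theorem 5.1 answers that question in the present setting. Its proof uses the mix loss (Vovk, 1998), and its complexity measure is a form of the Bernstein condition (van Erven et al., 2015).

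### 2.3 Classification of rates

Bounded versus $\sqrt T$ behavior has been studied for approachability (Mannor & Perchet, 2013) and for repeated games with incomplete information (Sandomirskiy, 2018).

Our ties resemble neighboring actions in partial monitoring (Bartók et al., 2014). The monotone path in the proof of Lemma 5.3 is the parametric simplex path (Gass & Saaty, 1955). Related paths are used by Lattimore & Szepesvári (2019), and by Bennouna et al. (2025) to characterize the data needed for a single linear decision. The new element here is time: information about a tie helps only if it arrives by the deadline.

## 3 Model

### 3.1 Online MDP

The states lie in finite layers $\mathcal X^0=\{x^0\},\mathcal X^1,\dots,\mathcal X^L$, and every state is reachable. Let $\mathcal U^l$ be the finite set of state-action pairs on layer $l$. Put $\mathcal U=\mathcal U^{0:L-1}$ and $n=|\mathcal U|$. The transition function $P$ is known and may be stochastic.

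The occupancy measures form the polytope $K$ of vectors $q\ge0$ satisfying
$$\sum_a q(x^0,a)=1,\qquad \sum_a q(x,a)=\sum_{u\in\mathcal U^{l-1}}P(x|u)\,q(u)\quad(x\in\mathcal X^l,\ 1\le l<L).$$
Its vertices correspond to deterministic policies. Denote the vertex set by $\mathcal P$ and put $N=|\mathcal P|$, so that $\ln N\le n$. Under a cost vector $c\in[0,1]^{\mathcal U}$, the expected cost of $q$ is $\langle c,q\rangle\in[0,L]$.

### 3.2 Prediction models

A *scenario* is a tuple $\omega=(M^0,\dots,M^{L-1},c)$ with $M^l\in[0,1]^{d_l}$. The learner sees $M^l$ before acting on layer $l$, and sees $c$ after the episode. A *model* $\mathcal S$ is any nonempty set of scenarios. Its *cost set* $\mathcal C$ is its projection onto $c$.

The main example is the *interval model* $\mathcal S(\mathcal C,\epsilon)$, where $1\ge\epsilon^0\ge\dots\ge\epsilon^{L-1}\ge0$. It contains all scenarios with $c\in\mathcal C$ and
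$$|M^l(u)-c(u)|\le\epsilon^l\qquad\text{for all } l\text{ and } u\in\mathcal U^{l:L-1}.$$
It is convex whenever $\mathcal C$ is. Anonymous (n.d.) study the case $\mathcal C=[0,1]^{\mathcal U}$. General convex models also cover errors that depend on the link or the lead time, correlated errors, and forecasts of a few linear features.

A *plan* is a map $w:\mathcal S\to K$ whose coordinates on $\mathcal U^l$ depend only on $M^{0:l}$. It is executed by choosing action $a$ at state $x$ with probability proportional to $w(x,a)$.

The adversary fixes $\omega_1,\omega_2,\ldots\in\mathcal S$ in advance. After averaging over all randomness, any learner follows in episode $t$ a plan determined by $\omega_1,\dots,\omega_{t-1}$. Write $w_t\in K$ for the value of that plan at $\omega_t$. The regret and the minimax regret are
$$\mathbf R_T=\sum_{t=1}^T\langle c_t,w_t\rangle-\min_{q\in K}\sum_{t=1}^T\langle c_t,q\rangle,\qquad \mathbf R_T^*(\mathcal S)=\inf_{\text{learner}}\ \sup_{0\le T'\le T}\ \sup_{\omega_1,\dots,\omega_{T'}\in\mathcal S}\mathbf R_{T'} .$$
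Allowing the adversary to stop early changes nothing if $\mathcal S$ contains a zero-cost scenario. Our lower bound for convex models does not use early stopping.

### 3.3 Ties and deadlines

Let $\mathcal C$ be convex. For $q\in K$, let $\ell_q$ be the function $c\mapsto\langle c,q\rangle$ on $\operatorname{aff}\mathcal C$. Different policies may have the same cost function, as two roads to one bridge do.

**Definition 3.1** A face $F$ of $K$ is a *tie* if both of the following hold:

- $F=\arg\min_{q\in K}\langle c,q\rangle$ for some $c\in\operatorname{ri}\mathcal C$;
- the differences $\ell_f-\ell_{f'}$, for $f,f'\in F$, span a space of dimension exactly one.

The *deadline* $l_F$ is the largest $l$ such that some $f,f'\in F$ agree on $\mathcal U^{0:l-1}$ and have $\ell_f\ne\ell_{f'}$.

For each tie, fix such a pair $f_F,f'_F$ and put $\Delta_F(c)=\langle c,f_F-f'_F\rangle$. Every difference $\ell_f-\ell_{f'}$ within $F$ equals $\beta\Delta_F$ on $\operatorname{aff}\mathcal C$ for some scalar $\beta$. Let $\kappa_F$ be the largest such $|\beta|$, and let $\kappa=1+\sum_F\kappa_F$. None of these objects depends on the predictions.

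The predictions enter through the *deadline uncertainty*
$$\delta(\mathcal S)=\max_F\ \sup\big\{|\Delta_F(c)-\Delta_F(c')| :\ \omega,\omega'\in\mathcal S\text{ have the same }M^{0:l_F}\big\},$$
where $c,c'$ are the costs in $\omega,\omega'$. A maximum over no ties is zero.

## 4 Algorithm

### 4.1 An illustrative example

Suppose two bridges are nearly tied, and let $\Delta_t$ be their cost difference on day $t$. Over a stretch with $\sum_t\Delta_t^2=\sigma^2$, random fluctuation puts one of them ahead by about $\sigma$. This is the usual source of $\sqrt T$ regret.

Now suppose the traveler sometimes reaches a fork serving both bridges, and knows $\Delta_t$ there. Moving a probability $\theta|\Delta_t|$ to the cheaper bridge earns $\theta\sigma^2$. For fixed $\theta$, this gain outweighs the fluctuation once $\sigma$ exceeds a constant.

The algorithm must therefore keep visiting such forks, and must learn how to react at them. A logarithmic barrier does the first job. Online gradient descent over affine rules does the second.

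### 4.2 General cases

**Local norms.** Let $D$ be the linear span of $K-K$, and let $D^l$ consist of the vectors in $D$ that vanish on $\mathcal U^{0:l-1}$. For strictly positive $g\in K$, define
$$\|z\|_g^2=\sum_u \frac{z(u)^2}{g(u)^2},\qquad |c|_g=\max\{\langle c,z\rangle: z\in D,\ \|z\|_g\le1\}.$$
If $z\in D$ and $\|z\|_g\le1$, then $g\pm z\in K$. Hence $|c|_g\le L$ for every cost vector.

**Anchor.** Past costs, with sum $Z$, determine the policy
$$g_\sigma(Z)=\arg\min_{q\in K}\ \langle Z,q\rangle+\Gamma\psi(q),\qquad \psi(q)=-\sum_u\ln q(u),\qquad \Gamma=30L^2\sigma .$$
Barrier regularization with local norms follows Abernethy et al. (2008).

**Recourse rules.** Let $d=\max\{1,\sum_l d_l\}$ and $h_t^l=(1,M_t^{0:l}/\sqrt d)$, so that $\|h^l_t\|_2^2\le2$. A *rule* for layer $l$ is a matrix $W$ with columns $W_j\in D^l$ and
$$\|W\|_g:=\Big(\sum_j\|W_j\|_g^2\Big)^{1/2}\le \frac1{2L}.$$
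Given one rule per layer, the algorithm plays
$$w_t=g+\sum_{l=0}^{L-1}W^lh_t^l .$$
The correction has norm at most $1/\sqrt2$, so $w_t\in K$. The coordinates of $w_t$ on layer $l$ depend only on $M_t^{0:l}$, so this is a plan. Affine rules come from robust optimization (Ben-Tal et al., 2004). Cutkosky (2019) similarly adds learned multiples of hints to a base iterate.

**Algorithm 1** Anchored Recourse Learning

Initialize $\sigma=L$ and $Z=0$. Repeat the following *block*.

1. Set $g=g_\sigma(Z)$, $I=\emptyset$, $B=0$, $V=0$, and $W^l=0$ for all $l$.
2. While $V<\sigma^2$ and $|B|_g<4L\sigma$, run the next episode $t$:
   - Play $w_t=g+\sum_lW^lh^l_t$ and receive $c_t$.
   - For each $l$, take a projected gradient step on $W\mapsto\langle c_t,Wh_t^l\rangle$ over the rules for layer $l$. Use the norm $\|\cdot\|_g$ and step size $1/(4L\sigma)$.
   - Add $t$ to $I$, add $c_t$ to $B$, and add $|c_t|_g^2$ to $V$.
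3. Compute $g^+=g_\sigma(Z+B)$.
4. If $\sum_{t\in I}\langle c_t,w_t-g^+\rangle\le0$, set $Z\leftarrow Z+B$. Otherwise the block *fails*: set $\sigma\leftarrow2\sigma$ and $Z\leftarrow0$.

An episode takes $\operatorname{poly}(n,d)$ arithmetic operations. Each anchor is a convex minimization in $n$ variables, which we treat as exact. The algorithm never uses $T$, the model, its ties, or their deadlines.

## 5 Regret Analysis

### 5.1 Arbitrary models

**Two policies suffice.** For a finitely supported distribution $\mu$ on $\mathcal S$ and $p,q\in\mathcal P$, put
$$v=\mathbb E_\mu\langle c,p-q\rangle^2,\qquad \gamma=\tfrac12\mathbb E_\mu\langle c,p+q\rangle-\min_{\text{plans }w}\mathbb E_\mu\langle c,w(\omega)\rangle\ \ge0 .$$
Thus $v$ measures the fluctuation between the two policies, and $\gamma$ is what the best plan gains over their average. With the convention $v/0=\infty$, define
$$\rho_T(\mathcal S)=\sup_{\mu,p,q}\ \min\{\sqrt{Tv},\ v/\gamma\}.$$

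**Theorem 5.1** *For every MDP, model and $T$,*
$$\frac{\rho_T-20L}{140}\ \le\ \mathbf R_T^*(\mathcal S)\ \le\ \max\{\rho_T,L\}\,(1+\ln N).$$
*In the upper bound, $\mathcal P$ may be replaced by any subset that contains a hindsight-optimal policy for every sequence from $\mathcal S$.*

**Possible rates.** The sequence $\rho_T$ is nondecreasing and $\rho_T/\sqrt T$ is nonincreasing. The next theorem shows that there is no other restriction on the rate, and that intermediate rates require revisions. Part (a) is a version of a familiar fact about finite games (Antos et al., 2013).

**Theorem 5.2**

*(a) If $M^1,\dots,M^{L-1}$ are constant on $\mathcal S$, then either $\mathbf R_T^*=0$ for all $T$, or $\mathbf R_T^*=\Theta(\sqrt T)$.*

*(b) There is an MDP with $L=2$ and four routes with the following property. Let $\phi$ be nondecreasing, with $\phi(1)=1$ and $\phi(T)/\sqrt T$ nonincreasing. Then some model whose last prediction is exact has $1+\mathbf R_T^*=\Theta(\phi(T))$.*

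### 5.2 Convex models

**From ties to all pairs.** Theorem 5.1 involves every pair of policies, including pairs that separate on the first layer. The following lemma shows that controlling the ties is enough.

**Lemma 5.3 (Transfer)** *Let $\mathcal C$ be convex. Let $0\le\nu\le\mu$ be finitely supported measures on $\mathcal C$, with $\mu\neq0$. Put*
$$G(q)=\int\langle c,q\rangle\,d\mu-\min_{q'\in K}\int\langle c,q'\rangle\,d\mu,\qquad G(F)=\max_{f\in F}G(f).$$
*Suppose that $b_0,b_1\ge0$ and that $\int\Delta_F^2\,d\nu\le b_0+b_1G(F)$ for every tie $F$. Then, for all $q,q'\in K$,*
$$\int\langle c,q-q'\rangle^2d\nu\le 8\kappa^2b_0+(2L+4\kappa^2b_1)\big(G(q)+G(q')\big).$$

This yields the main classification.

**Theorem 5.4** *For every MDP and convex cost set $\mathcal C$, there is $\theta>0$ such that every convex model $\mathcal S$ with cost set $\mathcal C$ satisfies, for all $T$,*
$$\frac\theta6\,\delta(\mathcal S)\sqrt T\ \le\ \mathbf R_T^*(\mathcal S)\ \le\ \Big(40L\kappa^2+4\kappa\,\delta(\mathcal S)\sqrt T\Big)(1+\ln N).$$
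*In particular, the minimax regret is bounded if the predictions determine the cost difference of every tie by its deadline. Otherwise it is $\Theta(\sqrt T)$.*

**Corollary 5.5** *Suppose the convex set $\mathcal C$ has a tie, and let $l^*=\min_Fl_F$. Then*
$$1+\mathbf R_T^*\big(\mathcal S(\mathcal C,\epsilon)\big)=\Theta\big(1+\epsilon^{l^*}\sqrt T\big),$$
*with constants independent of $T$ and of $\epsilon^0,\dots,\epsilon^{L-1}$.*

**Other feedback and benchmarks.** Under bandit feedback, the learner still receives the predictions, but after the episode sees only the costs of the visited pairs.

**Corollary 5.6** *Let $\mathcal S$ be convex, and write $\delta=\delta(\mathcal S)$.*

*(a) Under bandit feedback, the minimax regret is bounded if $\delta=0$ and is $\Theta(\sqrt T)$ otherwise.*

*(b) Let $m$ divide $T$. Against policy sequences with at most $m$ constant pieces, the full-information minimax regret lies between $\frac\theta6\delta\sqrt{mT}$ and $(40L\kappa^2m+4\kappa\delta\sqrt{mT})(1+\ln(NT))$.*

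### 5.3 Unknown model

The learners above know $\mathcal S$ and need not be efficient. We now analyze Algorithm 1, beginning with a single block.

**Lemma 5.7** *Every block, including one cut short by the horizon, satisfies $g/2\le g^+\le2g$. Moreover, for all rules $\bar W^0,\dots,\bar W^{L-1}$,*
$$\sum_{t\in I}\langle c_t,w_t-g^+\rangle\le2\sigma+\sum_{t\in I}\sum_l\langle c_t,\bar W^lh_t^l\rangle. \tag{1}$$
*A block can fail only if $V\ge\sigma^2$.*

**Algorithm performance.** Failure thus means that the costs fluctuated strongly and that no rule could profit from it. Lemma 5.3 excludes this for large $\sigma$ when the ties are predictable by their deadlines.

**Theorem 5.8** *Run Algorithm 1 on any sequence of $T\ge2$ scenarios. In hindsight, choose any convex $\mathcal C\subseteq[0,1]^{\mathcal U}$, points $c_t'\in\mathcal C$, a number $A\ge1$, and a vector $a_F$ with $\|a_F\|_2\le A$ for each tie of $\mathcal C$. Put*
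$$\mathcal E=\sum_{t=1}^T\|c_t-c'_t\|_\infty+\max_F\sum_{t=1}^T\big(\Delta_F(c_t)-\langle a_F,h_t^{l_F}\rangle\big)^2,\qquad \Xi=n^2L^3\kappa^2A .$$
*Then, with an absolute implied constant,*
$$\mathbf R_T\le O\Big(nL^2\ln T\cdot\min\big\{L\sqrt T,\ \Xi+\sqrt{\Xi\mathcal E}\big\}\Big).$$

The bound degrades gradually when the costs leave $\mathcal C$ or the predictions are corrupted. It also gives the optimal order on all convex models at once.

**Corollary 5.9** *For every convex model $\mathcal S$, there is a constant $C_{\mathcal S}$ such that Algorithm 1 satisfies*
$$\mathbf R_T\le C_{\mathcal S}\big(1+\mathbf R_T^*(\mathcal S)\big)\ln T$$
*for all $T\ge2$ and all sequences from $\mathcal S$. For interval models, the constant can be chosen independently of $\epsilon$.*

## 6 Examples

**Unstructured costs.** If $\mathcal C=[0,1]^{\mathcal U}$, the ties are the edges of $K$. When $x^0$ has at least two actions, some edge has endpoints that differ on layer 0, so $l^*=0$. The order $\epsilon^0\sqrt T$ obtained by DOOMD is therefore optimal for unstructured costs.

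**Three bridges.** The ties correspond to pairs of bridges that can be jointly fastest. With all roads open, each pair shares a fork, so $l^*=1$. Closing the road for bridges 1 and 3 moves their deadline to layer 0. Now suppose the delays satisfy $y_2\le(y_1+y_3)/2$. The inequality is strict in the relative interior, so bridges 1 and 3 no longer form a tie, and $l^*=1$ again.

**Resource allocation.** A planner chooses a capacity in $\{0,\dots,2^{L-1}\}$. On each of the first $L-1$ layers, the current interval is irrevocably replaced by one of its two closed halves. On the last layer, the planner picks an endpoint $i$ of the remaining unit interval and pays $y_i$. The adversary may choose any convex sequence $y$ with values in $[0,1]$.

In the relative interior, $y$ is strictly convex, so only adjacent capacities tie. Every deadline is therefore $L-1$, and $\kappa\le n$. The minimax regret has order $\epsilon^{L-1}\sqrt T$ up to an additive constant, even if all but two capacities are discarded with no information.

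## 7 Conclusion

In a convex model, the order of the regret is determined by what is known about each tie when it must be broken. A single efficient algorithm attains this order up to a logarithmic factor.

Our results are sharp in $T$ and in the prediction errors, but not in the size of the MDP. The constant $\kappa$ may be very large, and the worst-case bound of Algorithm 1 depends more strongly on $n$ than that of DOOMD. We leave open whether its factor $\ln T$ can be removed, and whether similar adaptivity is possible under bandit feedback.

## References

J. Abernethy, E. Hazan, and A. Rakhlin. Competing in the dark: An efficient algorithm for bandit linear optimization. *COLT*, 2008.

Anonymous. Learning with real-time improving predictions in online MDPs. Manuscript under double-blind review, n.d.

A. Antos, G. Bartók, D. Pál, and C. Szepesvári. Toward a classification of finite partial-monitoring games. *Theoretical Computer Science*, 2013.

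G. Bartók, D. Foster, D. Pál, A. Rakhlin, and C. Szepesvári. Partial monitoring: Classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 2014.

A. Ben-Tal, A. Goryashko, E. Guslitzer, and A. Nemirovski. Adjustable robust solutions of uncertain linear programs. *Mathematical Programming*, 2004.

O. Bennouna, A. Bennouna, S. Amin, and A. Ozdaglar. What data enables optimal decisions? An exact characterization for linear optimization. Preprint, 2025.

A. Bhaskara, S. Gollapudi, S. Im, K. Kollias, and K. Munagala. Online learning and bandits with queried hints. *ITCS*, 2023. arXiv:2211.02703.

X. Chen, Y. Chen, and Y. Zhou. A minimax-MDP framework with future-imposed conditions for learning-augmented problems. arXiv:2505.00973, 2025.

A. Cutkosky. Combining online learning guarantees. *COLT*, 2019.

O. Dekel, A. Flajolet, N. Haghtalab, and P. Jaillet. Online learning with a hint. *NeurIPS*, 2017.

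E. Even-Dar, S. Kakade, and Y. Mansour. Online Markov decision processes. *Mathematics of Operations Research*, 2009.

S. Gass and T. Saaty. The computational algorithm for the parametric objective function. *Naval Research Logistics Quarterly*, 1955.

M. Herbster and M. Warmuth. Tracking the best expert. *Machine Learning*, 1998.

A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 2005.

T. Lattimore and C. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. *COLT*, 2019.

M. Li, T. Tsuchiya, and K. Yamanishi. Policy optimization achieves data-dependent regret bounds in MDPs with unknown transitions. arXiv:2606.31769, 2026.

C. Lu, Z. Chen, T. Li, C. Wu, and A. Wierman. Reinforcement learning with multi-step transition predictions: A Bellman theory. arXiv:2610.32887, 2026.

S. Mannor and V. Perchet. Approachability, fast and slow. *COLT*, 2013.

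N. Merlis. Reinforcement learning with lookahead information. arXiv:2406.02258, 2024.

G. Neu and N. Zhivotovskiy. Fast rates for online prediction with abstention. *COLT*, 2020. arXiv:2001.10623.

A. Rakhlin and K. Sridharan. Online learning with predictable sequences. *COLT*, 2013.

F. Sandomirskiy. On repeated zero-sum games with incomplete information and asymptotically bounded values. *Dynamic Games and Applications*, 2018. arXiv:1509.01727.

T. van Erven, P. Grünwald, N. Mehta, M. Reid, and R. Williamson. Fast rates in statistical and online learning. *JMLR*, 2015.

V. Vovk. A game of prediction with expert advice. *Journal of Computer and System Sciences*, 1998.

P. Zhao, L.-F. Li, and Z.-H. Zhou. Dynamic regret of online Markov decision processes. *ICML*, 2022.

A. Zimin and G. Neu. Online learning in episodic Markovian decision processes by relative entropy policy search. *NeurIPS*, 2013.

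M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## Appendix A. Proofs

### Proof for Theorem 5.1

**Upper bound.** Put $\Lambda=\max\{\rho_T,L\}$ and fix $p,q\in\mathcal P$. For every $\mu$, either $v\le\Lambda\gamma$ or $v\le\Lambda^2/T$. In both cases $v/\Lambda-\gamma\le\Lambda/T$. So for every $\mu$, some plan satisfies
$$\langle c,w(\omega)\rangle\le\tfrac12\langle c,p+q\rangle-\frac{\langle c,p-q\rangle^2}{\Lambda}+\frac\Lambda T \tag{2}$$
in expectation under $\mu$.

The plans form a convex subset of $K^{\mathcal S}$ that is compact in the product topology. By the minimax theorem, for each finite subset of $\mathcal S$, some plan satisfies (2) at all of its points. By compactness, a single plan $w^{pq}$ satisfies (2) on all of $\mathcal S$.

Let $\pi_t(p)\propto\exp(-\sum_{s<t}\langle c_s,p\rangle/\Lambda)$, and play the plan $\sum_{p,q}\pi_t(p)\pi_t(q)w^{pq}$. Write $Y_t=\langle c_t,p\rangle$ for $p\sim\pi_t$. By (2), the cost of episode $t$ is at most
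$$\mathbb EY_t-\frac{2\operatorname{Var}Y_t}{\Lambda}+\frac\Lambda T\ \le\ -\Lambda\ln\mathbb Ee^{-Y_t/\Lambda}+\frac\Lambda T .$$
This inequality uses $|Y_t-\mathbb EY_t|\le\Lambda$ and $e^x\le1+x+x^2$ for $|x|\le1$.

The logarithmic terms telescope to at most $\min_p\sum_t\langle c_t,p\rangle+\Lambda\ln N$. Hence $\mathbf R_{T'}\le\Lambda(1+\ln N)$ for all $T'\le T$. The same proof applies to a subset of $\mathcal P$ as in the statement.

**Lower bound.** Since $\mathbf R_T^*\ge0$, it suffices to show that $\mathbf R_T^*\ge r/140$ whenever $\mu,p,q$ give $r=\min\{\sqrt{Tv},v/\gamma\}>20L$.

Let $k=\lfloor r^2/(100v)\rfloor\le T$. As $v\le L^2$, the number inside the floor exceeds 4. Therefore
$$kv\ge\frac{3r^2}{400}\ge L^2,\qquad k\gamma\le \frac{kv}{r}\le\frac r{100}.$$

Draw $k$ scenarios independently from $\mu$, and let $X=\sum_{t\le k}\langle c_t,p-q\rangle$. The better of $p$ and $q$ beats their average by $|X|/2$. Each plan of the learner is independent of the current scenario, so
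$$\mathbb E\,\mathbf R_k\ge\tfrac12\mathbb E|X|-k\gamma .$$

Put $a=kv$ and $b=k(k-1)(\mathbb E\langle c,p-q\rangle)^2$, so that $\mathbb EX^2=a+b$. Expanding the fourth power and using $L^2\le a$ gives
$$\mathbb EX^4\le L^2a+4La\sqrt b+3a^2+6ab+b^2\le6(a+b)^2 .$$
By Hölder's inequality,
$$\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\sqrt{a/6}\ge \frac r{\sqrt{800}}.$$
Thus $\mathbb E\,\mathbf R_k\ge r/57-r/100\ge r/140$. □

### Proof for Theorem 5.2

**(a)** Suppose that for each value of $M^0$, some vertex is optimal in every scenario with that value. Playing it gives $\mathbf R_T^*=0$.

Otherwise, there is a finite set $\mathcal S'$ of scenarios with the same predictions on which no vertex is always optimal. Group the vertices by their cost vectors on $\mathcal S'$. Each group is optimal on a relatively closed subset of the open simplex of positive distributions on $\mathcal S'$. By continuity, no group is optimal on the whole simplex. By connectedness, two different groups are optimal for a common positive $\mu$.

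All plans are constant on $\mathcal S'$, so representatives of these groups have $\gamma=0<v$. Hence $\sqrt{Tv}\le\rho_T\le L\sqrt T$, and Theorem 5.1 applies.

**(b)** The initial state has three zero-cost actions. Two of them lead to states with a single action, giving routes $p_+$ and $p_-$. The third leads to a fork with two actions, giving routes $p'_+$ and $p'_-$.

For $k\ge1$, put $s_k=\phi(k)/(4\sqrt k)\le1/4$ and $r_k=s_k^2/\phi(k)\le s_k$. In scenario $(k,+)$, the routes $p_+,p_-,p'_+,p'_-$ cost
$$\tfrac12-s_k,\qquad \tfrac12+s_k,\qquad \tfrac12-r_k,\qquad 1,$$
respectively. Scenario $(k,-)$ exchanges the subscripts $+$ and $-$. The prediction $M^0$ is constant and $M^1$ is exact.

Route $p_\pm$ never costs more than $p'_\pm$, so the upper bound of Theorem 5.1 needs only the pair $p_+,p_-$. For this pair, $v=4\mathbb Es_k^2$. The plan that goes to the fork and takes the cheaper exit shows that $\gamma\ge\mathbb Er_k$.

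We have $s_k^2\le\phi(T)r_k$ for $k\le T$, and $s_k\le s_T$ for $k\ge T$. Therefore
$$v\le4\phi(T)\gamma+\frac{\phi(T)^2}{4T},$$
which gives $\min\{\sqrt{Tv},v/\gamma\}\le8\phi(T)$.

Conversely, the uniform distribution on $(T,+)$ and $(T,-)$ has $v=4s_T^2$ and $\gamma=r_T$. Hence $\rho_T\ge\phi(T)/2$. Theorem 5.1 completes the proof. □

### Proof for Lemma 5.3

Dividing $\mu$, $\nu$ and $b_0$ by the mass of $\mu$, we may assume that $\mu$ is a probability measure. Let $\bar c\in\mathcal C$ be its mean.

**Step 1: essential cost functions.** Let $\mathcal L=\{\ell_p:p\in\mathcal P\}$, a finite set of affine functions. Call a point of $\operatorname{ri}\mathcal C$ *generic* if distinct members of $\mathcal L$ take distinct values there. The generic points are dense in $\mathcal C$ and form an open subset of $\operatorname{aff}\mathcal C$.

Call $\ell\in\mathcal L$ *essential* if it is the minimizer at some generic point. By continuity, at every point of $\mathcal C$ the minimum over $\mathcal L$ is attained by an essential function.

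Choose a generic point $c^\circ$ so close to $\bar c$ that every strict inequality between members of $\mathcal L$ at $\bar c$ also holds at $c^\circ$. Its minimizer $\ell^\circ$ is then a minimizer at $\bar c$. Write $G(\ell)=\ell(\bar c)-\ell^\circ(\bar c)$.

**Step 2: a monotone path of ties.** Fix an essential $\ell$. Choose a generic point $c^1$ at which $\ell$ is the minimizer, such that the segment $[c^1,c^\circ]$ contains no common zero of two linearly independent differences of members of $\mathcal L$.

Such a point exists. Each of these finitely many zero sets is empty or has codimension two, and none contains $c^\circ$. So the excluded points $c^1$ lie in finitely many hyperplanes of $\operatorname{aff}\mathcal C$, which cannot cover a nonempty open set.

The segment lies in $\operatorname{ri}\mathcal C$, and two distinct members of $\mathcal L$ agree at no more than one of its points. Along the segment, the minimizer therefore runs through a finite sequence $\ell=\ell_0,\ell_1,\dots,\ell_k=\ell^\circ$.

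Let $F_i$ be the optimal face at the point where $\ell_{i-1}$ gives way to $\ell_i$. The differences of the cost functions of its vertices all vanish there, so by the choice of $c^1$ they span one dimension. Thus $F_i$ is a tie. These ties are distinct, because each $\Delta_{F_i}$ has only one zero on the segment. Telescoping gives
$$|\ell-\ell^\circ|\le\sum_{i=1}^k\kappa_{F_i}|\Delta_{F_i}|\quad\text{on }\mathcal C. \tag{3}$$

Let $p$ be a vertex of $F_i$. The affine function $\ell_p-\ell$ is nonnegative at $c^1$ and nonpositive at an interior point of the segment. It is therefore nonpositive at $c^\circ$. By the choice of $c^\circ$, it is also nonpositive at $\bar c$. Hence
$$G(F_i)\le G(\ell)\qquad(1\le i\le k). \tag{4}$$

**Step 3: arbitrary policies.** Fix $q\in K$, and list the essential functions as $\ell^{(1)},\ell^{(2)},\dots$. By Step 1, the convex set $\{(\ell^{(j)}(c)-\ell_q(c))_j:c\in\mathcal C\}$ misses the open positive orthant. A separating hyperplane gives convex weights $\alpha_j$ such that
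$$\chi_q:=\ell_q-\sum_j\alpha_j\ell^{(j)}\in[0,L]\quad\text{on }\mathcal C.$$
Moreover, $G(q)=\chi_q(\bar c)+\sum_j\alpha_jG(\ell^{(j)})$.

Averaging (3) with the weights $\alpha_j$ and using (4), we obtain numbers $\beta^q_F\ge0$ with
$$|\ell_q-\chi_q-\ell^\circ|\le\sum_F\beta_F^q|\Delta_F|,\qquad \sum_F\beta^q_F\le\kappa,\qquad\sum_F\beta_F^qG(F)\le\kappa G(q).$$

Do the same for $q'$, and put $\beta_F=\beta_F^q+\beta_F^{q'}$. On $\mathcal C$,
$$|\ell_q-\ell_{q'}|\le|\chi_q-\chi_{q'}|+\sum_F\beta_F|\Delta_F|.$$
The Cauchy–Schwarz inequality then gives
$$(\ell_q-\ell_{q'})^2\le2L(\chi_q+\chi_{q'})+4\kappa\sum_F\beta_F\Delta_F^2 .$$

Integrate against $\nu$. Since $\chi_q$ is nonnegative and affine, $\int\chi_q\,d\nu\le\chi_q(\bar c)\le G(q)$, and likewise for $q'$. By the hypothesis, the last term contributes at most $8\kappa^2b_0+4\kappa^2b_1(G(q)+G(q'))$. □

### Proof for Theorem 5.4

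Write $\delta=\delta(\mathcal S)$.

**Upper bound.** Fix $\mu,p,q$, and define $G$ from the distribution of $c$ under $\mu$. Let
$$\gamma_0=\min_{f\in K}\mathbb E\langle c,f\rangle-\min_w\mathbb E\langle c,w(\omega)\rangle\ge0,$$
so that $\gamma=\gamma_0+(G(p)+G(q))/2$.

For a tie $F$, consider the following plan. It follows the common part of $f_F$ and $f'_F$ until layer $l_F$. If $M^{0:l_F}$ determines the sign of $\Delta_F(c)$, it continues with the cheaper of the two. Otherwise it continues with their midpoint.

The sign is determined whenever $|\Delta_F(c)|>\delta$. So this plan beats the midpoint by at least $\frac12|\Delta_F|\mathbf 1\{|\Delta_F|>\delta\}$. No plan beats the midpoint by more than $\gamma_0+G(F)$ in expectation. Since $|\Delta_F|\le L$, it follows that
$$\mathbb E\Delta_F^2\le\delta^2+2L\gamma_0+2L\,G(F).$$

Lemma 5.3 with $\nu=\mu$ gives
$$v\le8\kappa^2(\delta^2+2L\gamma_0)+10L\kappa^2\big(G(p)+G(q)\big)\le8\kappa^2\delta^2+20L\kappa^2\gamma .$$
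Thus either $v\le16\kappa^2\delta^2$ or $v\le40L\kappa^2\gamma$. Consequently
$$\rho_T\le\max\{4\kappa\delta\sqrt T,\ 40L\kappa^2\}, \tag{5}$$
and Theorem 5.1 gives the upper bound.

**Lower bound.** For each tie $F$, fix a point $c^F\in\operatorname{ri}\mathcal C$ whose optimal face is $F$. Let $G_F(q)=\langle c^F,q-f_F\rangle$, which vanishes on $F$ and is positive on $K\setminus F$. Let $Q_F$ be the polytope of pairs $(q_+,q_-)\in K^2$ that agree on $\mathcal U^{0:l_F}$.

Choose $\theta\in(0,1)$ so small that, for every tie $F$:

1. $(c^F-\theta\bar c)/(1-\theta)\in\mathcal C$ for all $\bar c\in\mathcal C$;
2. $G_F(q_+)+G_F(q_-)\ge\theta L$ at every vertex of $Q_F$ outside $F\times F$.

The first condition can be met because $c^F\in\operatorname{ri}\mathcal C$ and $\mathcal C$ is bounded. The second involves only finitely many positive numbers. The choice depends only on the MDP and $\mathcal C$.

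Fix $F$ and scenarios $\omega,\omega'\in\mathcal S$ with the same $M^{0:l_F}$ and with costs $c,c'$. By condition 1, some $\omega''\in\mathcal S$ has cost $(c^F-\theta(c+c')/2)/(1-\theta)$. By convexity, $\mathcal S$ contains
$$\omega_+=(1-\theta)\omega''+\theta\omega,\qquad\omega_-=(1-\theta)\omega''+\theta\omega'.$$
These two scenarios share $M^{0:l_F}$. Their costs are $c^F\pm\xi$, where $\xi=\theta(c-c')/2$.

Any plan maps $(\omega_+,\omega_-)$ to a pair $(q_+,q_-)\in Q_F$. Under the uniform distribution on $\omega_\pm$, its expected cost is
$$\langle c^F,f_F\rangle+\tfrac12\big[G_F(q_+)+G_F(q_-)+\langle\xi,q_+-q_-\rangle\big].$$
The bracket is affine on $Q_F$, and it is nonnegative at every vertex:

- At a vertex outside $F\times F$, use condition 2 and $|\langle\xi,q_+-q_-\rangle|\le\theta L$.
- At a vertex in $F\times F$, the maximality of $l_F$ forces $\ell_{q_+}=\ell_{q_-}$, so the bracket is zero.

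Thus no plan has smaller expected cost than $f_F$ or $f'_F$.

Now draw $T$ scenarios independently and uniformly from $\omega_\pm$. Since $\Delta_F(c^F)=0$, the variables $\Delta_F(c_t)$ are independent random signs multiplied by $\theta|\Delta_F(c)-\Delta_F(c')|/2$. By Khintchine's inequality, a sum of $T$ independent signs has expected absolute value at least $\sqrt{T/2}$. Hence
$$\mathbb E\,\mathbf R_T\ge\tfrac12\mathbb E\Big|\sum_t\Delta_F(c_t)\Big|\ge\frac{\theta}{6}\,|\Delta_F(c)-\Delta_F(c')|\sqrt T .$$
Take the supremum over $F$, $\omega$ and $\omega'$. □

### Proof for Corollary 5.5

The vector $f_F-f'_F$ is supported on $\mathcal U^{l_F:L-1}$ and has $\ell_1$ norm at most $2L$. Two costs compatible with the same $M^{l_F}$ differ there by at most $2\epsilon^{l_F}$ per coordinate. Hence $\delta\le4L\epsilon^{l^*}$.

Conversely, fix a tie $F$ with $l_F=l^*$, and fix $c,\tilde c\in\mathcal C$ with $\Delta_F(c)\ne\Delta_F(\tilde c)$. Both $c$ and $c+\epsilon^{l^*}(\tilde c-c)$ are compatible with predicting $c$ on every layer $l\le l^*$. The later predictions can be taken exact. Hence $\delta\ge\epsilon^{l^*}|\Delta_F(c)-\Delta_F(\tilde c)|$. Apply Theorem 5.4. □

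### Proof for Corollary 5.6

**(a)** Suppose $\delta=0$. Run the learner of Theorem 5.1 on the vertices with essential cost functions. One of them is optimal in hindsight, because the average cost lies in $\mathcal C$.

The learner's weights depend only on differences of essential functions. By Step 2 of the proof of Lemma 5.3, these differences are linear combinations of the $\Delta_F$. When $\delta=0$, every $\Delta_F(c_t)$ is determined by the predictions. So this learner has bounded regret without observing any cost.

If $\delta>0$, the lower bound of Theorem 5.4 remains valid with less feedback. The bandit algorithm of Zimin & Neu (2013) has regret $O(\sqrt T)$ in any fixed layered MDP with known transitions.

**(b)** For the lower bound, repeat the construction of Theorem 5.4 on $m$ consecutive stretches of length $T/m$.

For the upper bound, use the plans (2) built for horizon $T/m$, with $\Lambda=\max\{\rho_{T/m},L\}$. As in expert tracking (Herbster & Warmuth, 1998), place exponential weights on the at most $(NT)^m$ admissible vertex sequences. Let $\pi_t$ be their marginal at time $t$. The proof of Theorem 5.1 gives regret at most $\Lambda m\ln(NT)+\Lambda m$. Now apply (5). □

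### Proof for Lemma 5.7

Since $|c_t|_g\le L\le\sigma$, every block has $V\le2\sigma^2$ and $|B|_g\le5L\sigma$.

**Movement of the anchor.** The anchors are strictly positive, so their optimality conditions read
$$\langle Z,z\rangle=\Gamma\sum_u\frac{z(u)}{g(u)},\qquad\langle Z+B,z\rangle=\Gamma\sum_u\frac{z(u)}{g^+(u)}\qquad(z\in D). \tag{6}$$
Let $r=\|g-g^+\|_g$, so that $g^+\le(1+r)g$. Subtracting the two conditions at $z=g-g^+$ gives
$$5L\sigma r\ \ge\ \langle B,g-g^+\rangle=\Gamma\sum_u\frac{(g(u)-g^+(u))^2}{g(u)g^+(u)}\ \ge\ \frac{\Gamma r^2}{1+r}.$$
Hence $r/(1+r)\le1/(6L)$, and so $r\le1/(5L)$. This proves $g/2\le g^+\le2g$ and $\langle B,g-g^+\rangle\le\sigma$.

**Learning the rules.** Projected gradient descent with step $\eta$, started at the center of a Euclidean ball of radius $R$, has regret at most $R^2/(2\eta)+\frac\eta2\sum_t\|\nabla_t\|^2$ (Zinkevich, 2003). Here $R=1/(2L)$, $\eta=1/(4L\sigma)$, and $\sum_t\|\nabla_t\|_g^2\le2V\le4\sigma^2$. Each layer therefore has regret at most $\sigma/L$. Summing over the layers and adding $\langle B,g-g^+\rangle\le\sigma$ proves (1).

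**Failure.** Suppose $|B|_g\ge4L\sigma$. Then some $z\in D=D^0$ has $\|z\|_g\le1/(2L)$ and $\langle B,z\rangle\le-2\sigma$. Take $z$ as the first column of $\bar W^0$, and set all other columns and rules to zero. The right side of (1) is then nonpositive, so the block does not fail. A failing block must therefore have ended with $V\ge\sigma^2$. □

### Proof for Theorem 5.8

Call a maximal run of blocks with the same $\sigma$ a *stage*. Let $\sigma_T$ be the value used in episode $T$.

**Step 1: regret in terms of $\sigma_T$.** Let $g^0$ minimize $\psi$ on $K$, let $q^*$ be optimal in hindsight, and put $q=(1-1/T)q^*+g^0/T$. Then $\psi(q)-\psi(g^0)\le n\ln T$. Replacing $q^*$ by $q$ changes the total cost by at most $L$.

Within a stage, the point $g_j^+$ of block $j$ minimizes $\Gamma\psi+\langle B_1+\dots+B_j,\cdot\rangle$. The be-the-leader induction (Kalai & Vempala, 2005) gives
$$\sum_j\langle B_j,g_j^+-q\rangle\le\Gamma\big(\psi(q)-\psi(g^0)\big)\le30L^2\sigma n\ln T .$$
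The left side of (1) is nonpositive for every block of the stage except possibly the last. For the last block it is at most $2\sigma$, by taking zero rules. Summing over the doubling stages,
$$\mathbf R_T\le\sigma_T\,(5+60L^2n\ln T). \tag{7}$$

A failing block has $\sigma^2\le V\le L^2T$, so $\sigma_T\le2L\sqrt T$. Since $L\le\Xi$, it remains to show that a failing block has $\sigma=O(\Xi+\sqrt{\Xi\mathcal E})$.

**Step 2: the anchor keeps good policies available.** Fix a failing block $I$, and let $J\supseteq I$ be the episodes of its stage. Let $\mu$ and $\nu$ place unit mass at $c'_t$ for each $t\in J$ and each $t\in I$, respectively. Define $G$ from $\mu$ as in Lemma 5.3.

Put $\lambda(q)=\sum_uq(u)/g^+(u)$. By (6), $\sum_{t\in J}\langle c_t,q-q'\rangle=\Gamma(\lambda(q)-\lambda(q'))$ for all $q,q'\in K$. Also $0\le\min_K\lambda\le\lambda(g^+)=n$. Replacing $c_t$ by $c'_t$ changes the total cost of any policy by at most $L\mathcal E$. Therefore, for all $q\in K$,
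$$G(q)\le\Gamma\lambda(q)+2L\mathcal E,\qquad\Gamma\lambda(q)\le\Gamma n+G(q)+2L\mathcal E. \tag{8}$$

**Step 3: ties fluctuate little in a failing block.** Fix a tie $F$ and put $z_F=f_F-f'_F\in D^{l_F}$. Every $f\in K$ satisfies $\|f\|_g\le\sum_uf(u)/g(u)\le2\lambda(f)$. By (8),
$$\|z_F\|_g\le\frac4\Gamma\big(\Gamma n+G(F)+2L\mathcal E\big).$$

The matrix $-z_Fa_F^\top/(2LA\|z_F\|_g)$ is a rule for layer $l_F$. Use it in (1), with zero rules on the other layers. Since the block fails,
$$\sum_{t\in I}\Delta_F(c_t)\,\langle a_F,h_t^{l_F}\rangle\le4LA\sigma\|z_F\|_g .$$
Using $x^2\le2xy+(x-y)^2$ and $32L\sigma/\Gamma\le2$, we obtain
$$\sum_{t\in I}\Delta_F(c_t)^2\le2A\big(\Gamma n+G(F)+2L\mathcal E\big)+\mathcal E .$$

Finally, $\Delta_F(c'_t)^2\le2\Delta_F(c_t)^2+8L^2\|c_t-c_t'\|_\infty$. With $H=\Gamma n+5L^2\mathcal E$, this yields
$$\int\Delta_F^2\,d\nu\le4AH+4A\,G(F).$$

**Step 4: all directions fluctuate little.** Let $z\in D$ have $\|z\|_g=1$. Then $g\pm z\in K$, and $\lambda(g+z)+\lambda(g-z)=2\lambda(g)\le4n$. By (8), $G(g+z)+G(g-z)\le4H$.

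Apply Lemma 5.3 to $g\pm z$ with $b_0=4AH$ and $b_1=4A$:
$$4\sum_{t\in I}\langle c'_t,z\rangle^2\le32\kappa^2AH+(2L+16\kappa^2A)\,4H\le104L\kappa^2AH .$$
Since $\|z\|_1\le L$, it follows that
$$\sum_{t\in I}\langle c_t,z\rangle^2\le52L\kappa^2AH+2L^2\mathcal E\le53L\kappa^2AH.$$

Sum this over a basis of $D$ that is orthonormal for $\|\cdot\|_g$. The left sides add up to $V$, so
$$\sigma^2\le V\le53nL\kappa^2A\,(30L^2n\sigma+5L^2\mathcal E)\le1590\,\Xi\,(\sigma+\mathcal E).$$
Hence $\sigma\le1590\,\Xi+\sqrt{1590\,\Xi\mathcal E}$. Together with (7), this proves the theorem. □

### Proof for Corollary 5.9

If $\delta(\mathcal S)>0$, combine the $O(\sqrt T\ln T)$ bound of Theorem 5.8 with the lower bound of Theorem 5.4.

Suppose $\delta(\mathcal S)=0$, and fix a tie $F$. Consider any direction parallel to $\operatorname{aff}\mathcal S$ that leaves $M^{0:l_F}$ unchanged. A small step in this direction from a point of $\operatorname{ri}\mathcal S$ stays in $\mathcal S$, so it also leaves $\Delta_F$ unchanged. By linear algebra, $\Delta_F(c)$ is an affine function of $M^{0:l_F}$ on $\mathcal S$. That is, $\Delta_F(c)=\langle a_F,h^{l_F}\rangle$ for a fixed vector $a_F$. Theorem 5.8 with $c'_t=c_t$ and $\mathcal E=0$ gives regret $O(\ln T)$.

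For an interval model, choose $a_F$ so that $\langle a_F,h^{l_F}\rangle=\langle M^{l_F},f_F-f'_F\rangle$. We may take $A=2L\sqrt d$. If there is no tie, then $\mathcal E=0$. Otherwise $\mathcal E\le4L^2(\epsilon^{l^*})^2T$, and the regret is $O((1+\epsilon^{l^*}\sqrt T)\ln T)$ uniformly in $\epsilon$. Corollary 5.5 completes the proof. □
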